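# The Price of Mixed Policy Scopes in a Fully Confounded System

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinician who may combine $n$ treatments must learn which ones to control, as well as how to adapt them to the patient. Zhang and Bareinboim bound the regret of this task by $\tilde O(\Delta\sqrt{|\mathbb S|T})$, where $|\mathbb S|$ counts the policy scopes and $\Delta$ measures the largest one. We study how far the factor $\sqrt{|\mathbb S|}$ can be reduced on the complete, fully confounded diagram with $n$ variables of $q$ values each. The learner may use all $2^n$ scopes with full-history contexts, so the bound reads $\tilde O(\sqrt{(2q)^nT})$.

For every $q\ge2$, large $n$ and $T\ge(90q)^n$, we prove that the minimax regret lies between $\sqrt{\beta_-^nT}$ and $\sqrt{\beta_+^nT}\ln T$, up to constants depending on $q$, where $q+1<\beta_-\le\beta_+<2q$. For large $q$, both bounds replace $\sqrt{|\mathbb S|}$ by $|\mathbb S|^{\Theta(\ln\ln q/\ln q)}$. On this diagram, therefore, the exponent of the number of scopes is neither $1/2$ nor $0$.

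## 1 Introduction

In a confounded system, an agent can do better by leaving a variable alone than by setting it. Policy learning then involves a choice of *scope*: which variables to control, and what each decision may depend on. Lee and Bareinboim [10] gave graphical rules for discarding scopes; see [3] for a recent account. Zhang and Bareinboim [15] studied online learning over a collection $\mathbb S$ of scopes. Their algorithm has regret $\tilde O(\Delta\sqrt{|\mathbb S|T})$ on any causal diagram, and they give no lower bound.

For concreteness, consider $n$ successive binary treatment decisions. The physician may prescribe each one or leave it to the patient, whose choices share hidden causes with the outcome. There are $2^n$ scopes, each with $2^n$ histories, and the bound of [15] is $\tilde O(\sqrt{4^nT})$. This looks optimal, because all $4^n$ mean rewards can be varied independently (Lem. 1).

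Other existing methods lead to the same count. Regret bounds for dynamic treatment regimes [14] and for tree-form decision problems [7] scale with the square root of the number of histories. The matching lower bounds in [7] use trees made only of decisions, and reduce to multi-armed bandits [2]. Our example has only $3^n$ fixed interventions to serve as arms. We know of no earlier result that closes any exponential part of the gap between $3^n$ and $4^n$.

We show that neither count is correct. Our contributions, all for the complete confounded diagram, are as follows. (1) For every alphabet size, we give an algorithm whose regret is exponentially smaller in $n$ than the bound of [15], at the cost of a factor $\sqrt{\ln T}$. (2) For large $n$ and $T$, we prove a lower bound that is exponentially larger than the count of fixed interventions suggests. (3) For large alphabets, we determine the exponent of $|\mathbb S|$ up to a constant factor.

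Several of our tools are borrowed. Kong, Valiant and Brunskill [9] showed, for linear contextual bandits, that an optimal value can be cheaper to estimate than an optimal policy. We exploit the same effect, using successive elimination [6] and a variant of smoothed Good–Toulmin extrapolation [8, 5, 11]. The lower bound uses moment-matched priors [4, 13]. Our task is to make these tools compose along exponentially many irregular scopes, and to sum their costs. All proofs are in Appendix A.

### 1.1 Preliminaries

We use structural causal models (SCMs) [12]. The diagram $\mathcal G_{n,q}$ has variables $X_1,\dots,X_n\in\{1,\dots,q\}$, followed by a reward $Y\in\{0,1\}$. Each variable is a parent of all later ones, and all share a latent parent. The diagram thus encodes only a temporal order.

For $A\subseteq\{1,\dots,n\}$, let $\mathcal S_A=\{\langle X_i,\{X_1,\dots,X_{i-1}\}\rangle:i\in A\}$. A policy with scope $\mathcal S_A$ sets each $X_i$, $i\in A$, as a possibly random function of the earlier variables. Let $\mathbb S$ contain all $2^n$ such scopes.

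In each of $T$ episodes, the learner deploys a policy with a scope in $\mathbb S$ and observes all variables. The horizon $T$ is known. The minimax regret is
$$R^*_{n,q}(T)=\inf_{\text{learner}}\ \sup_{M}\ \mathbb E\sum_{t=1}^T\Big(\max_\pi\mathbb E_M[Y\mid \mathrm{do}(\pi)]-Y_t\Big),$$
where $M$ ranges over SCMs compatible with $\mathcal G_{n,q}$. The quantity in [15, Thm. 1] is
$$\Delta=\sqrt{2q^n}+\sum_{i\le n}q^{i/2}\in[q^{n/2},5q^{n/2}].$$

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$.

## 2 Minimax Regret over Mixed Policy Scopes

**Theorem 1.** *For every $q\ge2$ there are positive numbers $\beta_-,\beta_+,c_q,C_q,n_q$, depending only on $q$, such that*
$$R^*_{n,q}(T)\le C_q\sqrt{\beta_+^nT}\,\ln(eT)\qquad\text{for all }n,T,\tag{1}$$
$$R^*_{n,q}(T)\ge c_q\sqrt{\beta_-^nT}\qquad\text{for }n\ge n_q,\ T\ge(90q)^n.\tag{2}$$
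*They satisfy $q+1<\beta_-\le\beta_+<2q$. For all sufficiently large $q$, they also satisfy*
$$c\,\frac{\ln\ln q}{\ln q}\le\ln\frac{\beta_-}{q}\le\ln\frac{\beta_+}{q}\le C\,\frac{\ln\ln q}{\ln q}.\tag{3}$$

Since $\sqrt{\beta^n}\asymp\Delta|\mathbb S|^{\kappa}$ with $\kappa=\frac12\log_2(\beta/q)$, Thm. 1 bounds the exponent of $|\mathbb S|$ from both sides. That exponent is always strictly between $0$ and $1/2$, and it has order $\ln\ln q/\ln q$ for large $q$.

There are $(q+1)^n$ fixed interventions, so competing with the best of them costs $O(\sqrt{(q+1)^nT})$ [1]. By Eq. (2), allowing contexts makes the problem exponentially harder. In the binary example, $3<\beta_-\le\beta_+<4$.

### 2.1 Scopes as Decision Trees

We identify $\mathcal S_A$ with a word $w\in\{\mathsf o,\mathsf a\}^n$, whose $i$-th letter is $\mathsf a$ (act) if $i\in A$ and $\mathsf o$ (observe) otherwise.

A *$w$-tree* is a complete $q$-ary tree with one level for each letter. At an $\mathsf a$-level the learner chooses the child. At an $\mathsf o$-level the child is drawn from an unknown distribution attached to the node. Each leaf gives a Bernoulli reward with unknown mean. The *value* $V$ of a tree is its optimal expected reward. A *visit* is one walk from its root to a leaf.

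**Lemma 1.** *In any SCM compatible with $\mathcal G_{n,q}$, episodes with scope $w$ are visits to a fixed $w$-tree. Conversely, choose for every $w$ a $w$-tree with uniform observations and leaf means within $3^{-n}/2$ of $1/2$. Then a single compatible SCM induces all of these trees.*

The model therefore has at least $(2q)^n$ free parameters, and the saving in Eq. (1) cannot come from a smaller parametrization. It arises because a scope can be rejected without learning most of its parameters.

## 3 Evaluating a Scope without Solving It

Fix $T$ and a parameter $\Lambda\ge1$. The regret of a series of visits to a tree is the expected sum of $V-Y_t$.

**Definition 1.** Let $v\ge1$. A class of trees is *$v$-learnable* if, for every $m\le T$, some routine makes exactly $m$ visits and outputs $\hat V$ such that, on every tree in the class,
$$\text{regret}\le\Lambda\sqrt{vm},\qquad \mathbb E(\hat V-V)^2\le v/m.$$

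**Definition 2.** A word $w$ has *multiplier* $\mu\ge1$ if there is $B=B(q,w)$ with the following property. Whenever $v\ge B$, $\Lambda\ge B\ln(eT)$ and the $w'$-trees are $v$-learnable, the $ww'$-trees are $\mu v$-learnable.

Multipliers multiply under concatenation. Counting histories suggests the multiplier $q^{|w|}$. A long run of observations followed by a long run of actions does better. We inspect a small fraction of the actions and extrapolate to the best one, and the observations average out the resulting variance.

**Proposition 1.** *Let $L=q^\ell$, $K=q^k$ and $Q=\min(K,L)$. If $Q$ exceeds an absolute constant and $\ln K\le\ln^5Q$, then $\mathsf o^\ell\mathsf a^k$ has multiplier $CKL/\ln Q$.*

For small $q$ such runs are rare, and a constant loss at each level between them would erase the gain. The next result loses only one constant over a typical word of any length. Put $\vartheta=1+1/(5q)$ and
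$$\Gamma(w)=\sum_{u\text{ a suffix of }w}(2/3)^{\#\mathsf o(u)}\,\vartheta^{\#\mathsf a(u)},$$
where the empty suffix is included and $\#$ counts letters.

**Proposition 2.** *Every word $w$ has multiplier $Cq^2\,\Gamma(w)\,q^{|w|}$.*

Combining the two results and summing over words gives the upper bounds in Thm. 1.

**Proposition 3.** *Suppose the words of some length $b$ have multipliers $\mu(w)$ with $\sum_w\mu(w)\le\beta^b$. Then Eq. (1) holds with $\beta_+=\beta$. For every $q$ one can take $\beta<2q$. For large $q$ one can take $\ln(\beta/q)\le C\ln\ln q/\ln q$.*

## 4 Scopes That Are Hard to Evaluate

Fix $Q$ larger than a suitable absolute constant, and let $c_0=1/200000$.

**Definition 3.** A word $\mathsf o^{\ell_1}\mathsf a^{k_1}\cdots\mathsf o^{\ell_H}\mathsf a^{k_H}$ with $H\ge1$ is *regular* if all $q^{\ell_i}$ and $q^{k_i}$ lie in $[Q,\exp(\ln^5Q)]$. Its *weight* is
$$\prod_{i=1}^H\frac{c_0\,q^{\ell_i+k_i}}{\ell_i\ln q}.$$
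Let $\phi(w)$ be the largest weight of a regular subsequence of $w$, or $0$ if there is none.

**Proposition 4.** *If $\sum_{|w|=b}\phi(w)\ge\beta^b$ for some $Q$, $b$ and $\beta>q$, then Eq. (2) holds with $\beta_-=\beta$.*

Each pair of runs loses a logarithm in the weight, but it also has two boundaries whose positions vary between scopes. The number of ways to place the boundaries outweighs the loss.

**Proposition 5.** *For every $q\ge2$, the hypothesis of Prop. 4 holds with some $\beta>q+1$. For large $q$ it holds with $\ln(\beta/q)\ge c\ln\ln q/\ln q$.*

Props. 3–5 prove Thm. 1. The inequality $\beta_-\le\beta_+$ follows by comparing Eqs. (1) and (2) at $T=(90q)^n$ as $n\to\infty$.

## 5 Conclusions

On the complete confounded diagram, the factor $\sqrt{|\mathbb S|}$ in [15] can be replaced by a smaller power of $|\mathbb S|$, and some positive power is necessary. For large alphabets the exponent has order $\ln\ln q/\ln q$.

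We have not determined the exact base for any fixed $q$, nor shown that a limiting base exists. For binary variables, the margins that our proofs give above $3$ and below $4$ are very small. The algorithm has large constants and is not intended for practical use.

## A Proofs

### A.1 Scopes as Decision Trees

**Proof of Lemma 1.** For a policy with scope $\mathcal S_A$,
$$P(x,y\mid\mathrm{do}(\pi))=P(x_{A^c},y\mid\mathrm{do}(x_A))\prod_{i\in A}\pi(x_i\mid x_{<i}).$$
Apply the chain rule to the first factor. Later interventions do not affect earlier variables, so the resulting conditionals define a tree that does not depend on $\pi$.

For the converse, let $r_A(x)$ be the prescribed leaf means. Take independent uniform $U_1,\dots,U_n$ and set $X_i\leftarrow U_i$. Define
$$\chi_A=\prod_{i\notin A}\frac{q\mathbb 1\{X_i=U_i\}-1}{q-1}\prod_{i\in A}\frac{q\mathbb 1\{X_i\ne U_i\}}{q-1},$$
$$P(Y=1\mid X,U)=\frac12+\sum_A\chi_A\Big(r_A(X)-\frac12\Big).$$
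This is a probability, because $\sum_A|\chi_A|\le(\frac{q+1}{q-1})^n\le3^n$.

Condition on $X$ under scope $\mathcal S_{A'}$. For $i\notin A'$, the two possible factors at $i$ equal $1$ and $0$. For $i\in A'$, the $U_i$ remain independent and uniform, so the two factors have means $0$ and $1$. Hence $\mathbb E[\chi_A\mid X]=\mathbb 1\{A=A'\}$, and the mean reward is $r_{A'}(X)$. ∎

### A.2 The Upper Bound

Given the past, each visit contributes between $0$ and $1$ to the regret. Interrupting a routine therefore cannot increase its regret. A routine with budget above $T$ can never finish, and we replace it by the routine with budget $T$.

When the learner chooses a subtree of value $V_i$, the regret splits into the *gap* $V-V_i$ and the *internal regret* in that subtree. At an observation node there is only internal regret. The estimates of Def. 1 are clipped to $[0,1]$.

**Measurements.** A *$k$-fold measurement with accuracy $\alpha\le1$* of a $v$-learnable tree is the median of $2k-1$ runs with budget $\lceil16v/\alpha^2\rceil$. It uses at most $Ckv/\alpha^2$ visits and has internal regret at most $Ck\Lambda v/\alpha$. By Chebyshev's inequality and a union bound over sets of $k$ runs,
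$$P(|\text{error}|>t\alpha)\le(2t)^{-2k}\qquad(t>0).\tag{4}$$
For $\alpha>1$ we return $1/2$ without any visit, and Eq. (4) still holds.

**Lemma 2.** *Consider $N$ trees, the $i$-th from a $v_i$-learnable class. Put $W=\sum_i v_i$ and $\iota=\ln(eNT)$, and let $\eta\ge1/T$. There is a procedure that uses at most $C\iota W/\eta^2$ visits. Within its first $T$ visits, it has regret at most $C\iota\Lambda W/\eta$ against the best tree. With probability at least $1-1/T$, it retains a best tree and only trees with gap at most $\eta$.*

*Proof.* For $\alpha=1/2,1/4,\dots$ with $8\alpha>\eta$, take a $\lceil C\iota\rceil$-fold measurement with accuracy $\alpha$ of each survivor. Discard those more than $2\alpha$ below the largest result.

All errors are at most $\alpha$ with probability at least $1-1/T$. On that event a best tree survives, and gaps are at most $8\alpha$ before round $\alpha$ and $4\alpha$ after it. The costs form geometric series. The failure event adds at most $1$ to the regret, which the bound absorbs whenever there is a round. ∎

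**Lemma 3.** *Suppose an observation leads to one of $L$ subtrees, and let $v\ge1$. Suppose each subtree has, for every $m\le T$, an $m$-visit routine with regret at most $\Lambda\sqrt{vm}$, absolute bias at most $\sqrt{v/m}$ and variance at most $Lv/m$. Then the whole tree is $CLv$-learnable.*

*Proof.* In each subtree run the routines with budgets $1,2,4,\dots$. If subtree $i$ receives $N_i\ge1$ of the $m$ visits, its last completed estimate $\hat V_i$ had budget at least $N_i/4$. Output $\sum_iN_i\hat V_i/m$.

Given the counts, the $\hat V_i$ are independent. As an estimate of $\sum_iN_iV_i/m$, the output has bias at most $2\sum_i\sqrt{vN_i}/m\le2\sqrt{Lv/m}$ and variance at most $4Lv/m$. That target has mean $V$ and variance at most $1/m$. The regret is at most $C\Lambda\,\mathbb E\sum_i\sqrt{vN_i}\le C\Lambda\sqrt{Lvm}$. ∎

The next lemma is the form of Good–Toulmin extrapolation that we need.

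**Lemma 4.** *For $p\in(0,1]$ and an integer $d\ge1$, there is a function $F$ with $|F|\le3^d$ such that, for all $k\ge0$,*
$$\big|\mathbb EF(\mathrm{Bin}(k,p))-\mathbb 1\{k\ge1\}\big|\le(1-p)^d.$$

*Proof.* Put $a=1-p$. Let $G(j)$ be the coefficient of $y^j$ in
$$P(y)=(1-a^2)\sum_{i=0}^{d-1}(-a)^i\big((1+a)y-a\big)^i,$$
and let $F=1-G$. Then $|F|\le1+\sum_{i<d}3^i\le3^d$.

For $y=px/(1-ax)$ we have $(1+a)y-a=(x-a)/(1-ax)$. Summing the geometric series gives
$$\sum_kx^k\,\mathbb EG(\mathrm{Bin}(k,p))=\frac{P(y)}{1-ax}=1-(-a)^d\Big(\frac{x-a}{1-ax}\Big)^d.$$
The last fraction is analytic on the closed unit disc and has modulus $1$ on its boundary. The Taylor coefficients of its $d$-th power are therefore at most $1$ in modulus. ∎

**Proof of Proposition 1.** Put $\lambda=\ln Q$. Treat $\mathsf a^k$ as one choice among $K$ children, each $v$-learnable, with best value $V$. For a budget $m$, let
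$$\epsilon=C_1\sqrt{Kv/(\lambda m)},\qquad\bar\epsilon=\lambda^6\epsilon,\qquad d=\lfloor\lambda/10\rfloor,$$
where $C_1$ is a large absolute constant. We construct a routine with regret at most $C\Lambda m\epsilon$, bias at most $C\epsilon$ and root mean square error at most $CQ^{1/4}\epsilon$. Lem. 3 then gives the claim. The case $\epsilon\ge1$ is trivial, so assume $\epsilon<1$.

*Step 1: remove bad children.* Apply Lem. 2 with $\eta=\Lambda\epsilon$. For large $B$ this uses at most $m/4$ visits and has regret at most $\Lambda m\epsilon$.

Its failure probability is at most $1/m\le\lambda\epsilon^2/K$, and the final error will always be at most $2+Q^{1/4}\epsilon$. Failure thus changes none of the three bounds, and we condition on success. From now on only survivors are visited, so gaps contribute at most $\Lambda m\epsilon$.

*Step 2: find a reference level.* Call a $\lceil\log_2K\rceil$-fold measurement *sharp*. Measure every survivor sharply with accuracy $\bar\epsilon$. Also draw $\lceil\sqrt K\rceil$ survivors uniformly with replacement, and measure them sharply with accuracy $\epsilon$. If $u_1$ and $u_2$ are the largest results in the two groups, set
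$$u=\max(u_1-\bar\epsilon,\ u_2+\epsilon).$$
Since $\ln K\le\lambda^5$, this uses at most $CKv/(\lambda\epsilon^2)\le m/4$ visits and has internal regret at most $C\Lambda m\epsilon$.

Let $Z$ be the maximum of $1$ and all ratios of absolute error to accuracy in this step. Eq. (4) gives $P(Z>t)\le2K^{-1}t^{-4}$ for $t\ge1$. Also
$$-2\epsilon-(Z-1)\bar\epsilon\le V-u\le(Z+1)\bar\epsilon.$$
It follows that
$$\|V-u\|_2\le C\bar\epsilon,\qquad\mathbb E\,\mathrm{dist}(V,[u,u+2\bar\epsilon])\le3\epsilon.\tag{5}$$

Call a survivor *high* if its value exceeds $u$, and *low* otherwise. When $Z=1$, a high child is better than every sampled child. Hence the expected number of high children is at most $\sqrt K+2$.

*Step 3: extrapolate.* For each $j\ge0$ with $\alpha_j=2^j\epsilon\le2\bar\epsilon$, let $I_j=[u+\alpha_j,u+2\alpha_j]$. The *$j$-label* of a survivor is generated as follows. For $r=1,\dots,\lceil\log_2K\rceil$, take a $(j+r)$-fold measurement with accuracy $\alpha_j/3$. If a result is below $u+\alpha_j/2$, stop with label $-\infty$. If this never happens, the label is a sharp measurement with accuracy $\epsilon$.

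Select each survivor independently with probability $p_j=\min(1,2(j+1)/d)$, and generate only the selected labels. Let $F_j$ be the function of Lem. 4 for $p_j$ and $d$. Output
$$\hat V=u+\sum_j\int_{I_j}F_j\big(\#\{\text{selected }j\text{-labels}>t\}\big)\,dt.$$
If the budget runs out, output $u$ instead. Spend any unused visits on the routine of one survivor, at internal regret at most $\Lambda\sqrt{vm}$.

In all cases $|\hat V-u|\le4\bar\epsilon3^d\le Q^{1/4}\epsilon$. With Eq. (5), this gives the root mean square bound.

*Cost of Step 3.* A low child passes test $r$ with probability at most $4^{-r}$. Its $j$-label therefore costs at most $C(j+1)v/\alpha_j^2$ expected visits and $C(j+1)\Lambda v/\alpha_j$ internal regret. Multiply by $p_jK$ and sum over $j$. Low children use at most $CKv/(\lambda\epsilon^2)\le m/8$ expected visits, with internal regret at most $C\Lambda m\epsilon$.

Any single label uses at most $\lambda^Cm/K$ visits and has internal regret at most $\lambda^C\Lambda m\epsilon/K$. There are $O(\ln\lambda)$ values of $j$, so high children add internal regret at most $\Lambda m\epsilon$.

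Given Steps 1 and 2, the label costs are independent. By Chebyshev's inequality, low children use more than $m/4$ visits with probability at most $\lambda^C/K$. By Markov's inequality, high children do so with probability at most $\lambda^C/\sqrt K$. Enforcing the budget thus changes the mean output by at most $\lambda^CK^{-1/2}Q^{1/4}\epsilon\le\epsilon$.

*Bias without the budget.* Condition on Steps 1 and 2, and imagine that all labels are generated before selection. Let $y_j$ be the largest $j$-label, and let $h_j(x)$ be the length of $I_j\cap(-\infty,x)$. Given the labels, Lem. 4 shows that the $j$-th integral has mean within $4^{-j}\alpha_j$ of $h_j(y_j)$.

With probability at least $1-4^{-j}-1/K$, all finite $j$-labels are $\epsilon$-accurate, and a best child has a finite label if $V\ge u+\alpha_j$. On that event,
$$h_j(V-\epsilon)\le h_j(y_j)\le h_j(V+\epsilon).$$
The function $h=\sum_jh_j$ is $1$-Lipschitz, and $\sum_j\alpha_j(2\cdot4^{-j}+1/K)\le5\epsilon$. So the conditional mean of $\hat V$ is within $6\epsilon$ of $u+h(V)$. Finally,
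$$|u+h(V)-V|\le\epsilon+\mathrm{dist}(V,[u,u+2\bar\epsilon]),$$
and Eq. (5) bounds the bias by $C\epsilon$. ∎

For Prop. 2, put $s=\lceil20q\ln q\rceil$, so that $q^{2/s}\le\vartheta\le1.1$.

**Lemma 5.** *Place independent variables $Z_z\ge0$ with $\|Z_z\|_s\le1$ at the leaves of a $w$-tree. Take maxima at $\mathsf a$-levels and uniform averages at $\mathsf o$-levels. The result $f$ at the root satisfies $\mathbb Ef\le10\,\Gamma(w)$.*

*Proof.* Going up the tree, we maintain numbers $(M,\sigma)$ with $\|(f-M)_+\|_s\le\sigma$ at every node of the current level. We start from $(0,1)$. At an $\mathsf a$-level we may pass to $(M,\vartheta\sigma)$, since a maximum of $q$ variables costs a factor $q^{1/s}$.

At an $\mathsf o$-level, let $W_1,\dots,W_q$ be the excesses $(f-M)_+$ of the children, and let $W_{(1)}\ge W_{(2)}$ be the two largest. Their average is at most $W_{(1)}/2+W_{(2)}$. By independence,
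$$\mathbb E\big[W_{(2)}^s;\,W_{(2)}>10\sigma\big]\le\sum_{i\ne j}\mathbb E[W_i^s]\,P(W_j>10\sigma)\le q^2(\sigma/10)^s.$$
Since $1.1(1/2+1/10)\le2/3$, we may pass to $(M+10\sigma,\,2\sigma/3)$. At the root, $\mathbb Ef\le M+\sigma\le10\,\Gamma(w)$. ∎

**Proof of Proposition 2.** Let $D=q^{|w|}$ and $D_{\mathsf a}=q^{\#\mathsf a(w)}$. Call the $D$ nodes below the prefix $w$ *exits*. For a node $x$, let $V_x$ be its value and $p_x$ the product of the observation probabilities on the path to it. The case $m\le v$ is trivial, so take $B\ge D^3$ and assume $m>v\ge D^3$.

A deterministic policy $\pi$ for the prefix is consistent with $D/D_{\mathsf a}$ exits. By Lem. 3, fixing $\pi$ gives a $CDv$-learnable tree, of value $V^\pi=\sum_{z\in\pi}p_zV_z$. Apply Lem. 2 to these trees with $\eta=\Lambda\sqrt{v/m}/D$. Their number depends only on $q$ and $w$. For large $B$, this uses at most $m/2$ visits and has regret at most $\Lambda\sqrt{vm}$. Failure adds at most $1$ to the regret and $1/m$ to the squared error, so we condition on a successful outcome.

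Call an action $a$ at a node $x$ *allowed* if some surviving policy is consistent with $x$ and takes $a$ there. The allowed policies include an optimal one. For every $\pi$,
$$V-V^\pi=\sum_{(x,a)\in\pi}p_x(V_x-V_{xa}).$$
There are at most $D$ terms, all nonnegative, and the term of an allowed action is at most $\eta$. Every allowed policy thus has gap at most $D\eta=\Lambda\sqrt{v/m}$.

In the remaining $m'\ge m/2$ visits, choose uniformly among the allowed actions. An allowed exit $z$ is reached with probability $p_z\xi_z$, where $\xi_z\ge1/D_{\mathsf a}$ is known. Let $N_z$ be its number of visits.

At each exit, take $2s$-fold measurements with accuracies $1,1/2,1/4,\dots$. Let $\hat V_z$ be the last completed one, or $1/2$ if there is none. By Eq. (4), given the counts, the variables
$$Z_z=N_z(\hat V_z-V_z)^2/(Csv)$$
are independent and satisfy $\|Z_z\|_s\le1$. Set $Z_z=0$ at the other exits. The internal regret at $z$ is at most $C\Lambda\sqrt{svN_z}$. Both bounds are trivial when $N_z\le Csv$. The total regret is therefore at most $C\Lambda\sqrt{sDvm}$.

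Put $\hat p_z=N_z/(m'\xi_z)$. Output the maximum of $\sum_{z\in\pi}\hat p_z\hat V_z$ over allowed $\pi$, clipped to $[0,1]$. The sum $E=\sum_z|\hat p_z-p_z|$ over allowed exits satisfies $\|E\|_2^2\le D^3/m'\le2v/m$. By Cauchy–Schwarz,
$$|\hat V-V|\le E+\Big((1+E)\max_\pi\sum_{z\in\pi}\hat p_z(\hat V_z-V_z)^2\Big)^{1/2}\le E+\Big((1+E)\frac{CsvD}{m'}f\Big)^{1/2},$$
where $f$ is as in Lem. 5. Applying that lemma conditionally on the counts gives $\mathbb E(\hat V-V)^2\le Cs\Gamma(w)Dv/m$. Since $s\le Cq^2$, the claim follows. ∎

**Proof of Proposition 3.** *From multipliers to regret.* Let $B\ge1$ be valid for the given multipliers and for those of Prop. 2 on words shorter than $b$. Take $\Lambda=B\ln(eT)$. A single leaf is $B$-learnable by the sample mean.

Cut each word of length $n$ into blocks of length $b$ and one shorter remainder. Each scope $w$ is then $v_w$-learnable, with $W=\sum_wv_w\le C_q\beta^n$. Apply Lem. 2 to the $2^n$ scopes with $\eta=\Lambda\sqrt{W/T}$, and then run the routine of one survivor until time $T$. The regret is at most $C(\ln(e2^nT)+\Lambda)\sqrt{WT}$. This proves Eq. (1) for $T\ge2^n$. For $T<2^n$ it is trivial, because $\beta\ge2$.

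*Every alphabet.* For a uniformly random word of any length, Minkowski's inequality gives
$$\|\Gamma\|_2\le\sum_{j\ge0}\Big(\frac{4/9+1.21}{2}\Big)^{j/2}\le12.$$
Choose a large integer $x$, then a much larger $\ell$, and put $b=x4^\ell+2\ell-1$. A random word of length $b$ contains on average $x$ copies of $\mathsf o^\ell\mathsf a^\ell$. Two copies cannot overlap, so their number has variance at most $x$. There is thus no copy with probability at most $1/x$.

If there is no copy, use Prop. 2. Otherwise write $w=w_1\mathsf o^\ell\mathsf a^\ell w_2$, and use Prop. 1 in the middle and Prop. 2 on each side. Apply Cauchy–Schwarz in the first case, and sum over the positions of the copy in the second. This gives
$$\frac{\sum_w\mu(w)}{(2q)^b}\le\frac{Cq^2}{\sqrt x}+\frac{Cq^4x}{\ell\ln q}\le\frac12.$$
Hence $\beta=2^{1-1/b}q<2q$ is valid.

*Large alphabets.* Take $b=\lceil\ln^3q\rceil$. Write each word of length $b$ as an initial run of $\mathsf a$, a sequence of pairs $\mathsf o^{\ell_i}\mathsf a^{k_i}$, and a final run of $\mathsf o$. The two end runs may be empty. Prop. 1 applies to every pair. By Prop. 2, the end runs cost at most a factor $q^C$ beyond their number of histories. For $0<\delta\le1$, therefore,
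$$\sum_w\mu(w)\le q^{b+C}(b+1)e^{\delta b}\sum_{H\ge0}G^H,$$
where
$$G=\sum_{k,\ell\ge1}\frac{Ce^{-\delta(k+\ell)}}{\min(k,\ell)\ln q}\le\frac{C\ln(2/\delta)}{\delta\ln q}.$$
Taking $\delta$ to be a large constant times $\ln\ln q/\ln q$ makes $G\le1/2$. Then $\ln(\beta/q)\le\delta+C/\ln^2q$. ∎

### A.3 The Lower Bound

All trees in this section have uniform observations. A *history* $\omega$ lists the deterministic policies and the outcomes of $|\omega|$ visits. A *strategy* chooses the next policy or stops, and makes a bounded number of visits. Randomized strategies are mixtures of deterministic ones, so total variation bounds extend to them.

For a function $g\ge0$ on histories, let $\langle g\rangle$ be the supremum, over deterministic strategies, of the sum of $g$ over terminal histories.

**Lemma 6.** *Suppose a strategy interleaves visits to $K$ trees, and write $\omega_i$ for the part of a history in tree $i$. Then $\sum_{\omega\text{ terminal}}\prod_ig(\omega_i)\le\langle g\rangle^K$.*

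*Proof.* Let $\Phi(\omega)$ be the same supremum for strategies that continue from $\omega$. Then $\Phi\ge g$. For every next policy, $\Phi(\omega)$ is also at least the sum of $\Phi$ over the one-visit extensions of $\omega$. Hence replacing a joint history by its extensions cannot increase the sum of $\prod_i\Phi(\omega_i)$. That sum starts at $\langle g\rangle^K$. ∎

For priors $\rho^0,\rho^1$ on trees, let $P^i(\omega)$ be the probability of the outcomes in $\omega$ given its policies, averaged over $\rho^i$. In this section put $s=\lceil\ln^5Q\rceil$. Call the pair *$(\gamma,m)$-hard*, for real $m\ge1$, if the following two conditions hold.

**(H1)** For some number $a$, $\|V-a-i\gamma\|_s\le\gamma/100$ under $\rho^i$, for $i=0,1$.

**(H2)** For all complex $z$ with $|z|\le1/2$,
$$\big\langle\,|(1-z)P^0+zP^1|\,e^{-2|z||\omega|/m}\big\rangle\le e^{3|z|/Q}.$$

**Lemma 7.** *Let $0<\gamma\le1/20$ and $a\in[1/2-\gamma,1/2]$. Single leaves with means $a$ and $a+\gamma$ form a $(\gamma,1/(400\gamma^2))$-hard pair.*

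*Proof.* (H1) is immediate. Write the likelihood ratio $P^1/P^0$ as $1+x$, and put
$$\psi=1+x\operatorname{Re}z+8|z|\,(x-\ln(1+x)).$$
We have $x-\ln(1+x)\ge\frac14\min(x^2,|x|)$. For complex $\zeta$, we also have $|1+\zeta|\le1+\operatorname{Re}\zeta+2\min(|\zeta|^2,|\zeta|)$. These inequalities give $\psi\ge|1+zx|$ and $\psi\ge1/2$.

Under $P^0$, $x$ is a martingale. The Kullback–Leibler divergence of one visit is at most $5\gamma^2$. A visit thus raises the conditional mean of $\psi$ by at most $40|z|\gamma^2\le2|z|\psi/m$, where $m=1/(400\gamma^2)$. So $\psi e^{-2|z||\omega|/m}$ is a supermartingale starting at $1$, and optional stopping gives (H2). ∎

**Lemma 8.** *Suppose $w$ has a $(\gamma,m)$-hard pair, and $L=q^\ell$ and $K=q^k$ lie in $[Q,\exp(\ln^5Q)]$. Then $\mathsf o^\ell\mathsf a^kw$ has a $(\gamma',m')$-hard pair with*
$$\gamma'\ge\gamma/5,\qquad m'=\frac{KLm}{8000\ln L}.$$
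*Every strategy with at most $m'$ visits has total variation distance at most $1/Q$ between the two new priors.*

*Proof.* *The priors.* Let $d=\lceil2\log_2L\rceil+1\le4\ln L$. For $-d\le j\le d$, put
$$\theta_j=1+25j^2,\qquad e_j=\binom{2d}{d+j}\Big/\binom{2d}{d}.$$
Let $\nu^1$ place mass $e_j/(2\theta_j)$ at $\theta_j$ for each even $j$, and its remaining mass at $0$. Define $\nu^0$ in the same way with odd $j$. Both are probability measures, since $\sum_j1/(2\theta_j)<1$. Their first $d$ moments agree, because $\sum_j(-1)^je_jP(j)=0$ for every polynomial $P$ of degree below $2d$.

To generate a tree of type $i$, treat the $L$ observation outcomes independently. For each outcome draw $\theta\sim\nu^i$. Then draw its $K$ children independently, from $\rho^1$ with probability $\theta/K$ and from $\rho^0$ otherwise.

*Values.* For one outcome, let $I$ indicate that some child came from $\rho^1$. Under $\nu^1$, the atom at $\theta_0=1$ gives $P(I=1)\ge(1-1/e)/2>0.316$. Under $\nu^0$,
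$$P(I=1)\le\sum_{j\text{ odd}}\frac1{50j^2}<0.05.$$
Since $K^{1/s}\le e$, (H1) shows that the value below this outcome is within $e\gamma/100$ of $a+\gamma I$ in $\|\cdot\|_s$. The mean values of the two types therefore differ by some $\gamma'\ge\gamma/5$.

The root value is an average of $L$ independent copies. By the Marcinkiewicz–Zygmund inequality, its deviation from its mean has $s$-norm at most $C\gamma\sqrt{s/L}\le\gamma'/100$. This proves (H1).

*One outcome.* Fix a strategy that makes at most $m''=2m'/L\le Km/(1000d)$ visits below one outcome, and fix a set of its terminal histories. Given $\theta$, the probability of this set is the polynomial
$$f(\theta)=\sum_\omega\prod_{i=1}^K\big((1-z)P^0(\omega_i)+zP^1(\omega_i)\big),\qquad z=\theta/K.$$
On the complex circle $|\theta|=104d^2\le K/2$, Lem. 6 and (H2) give
$$|f(\theta)|\le\exp\Big(|\theta|\Big(\frac1{500d}+\frac3Q\Big)\Big)\le e^{d/2}.$$
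Both $\nu^i$ are supported on $[0,26d^2]$. On that interval, Cauchy's estimates bound the terms of $f$ above degree $d$ by $e^{d/2}4^{-d}/3$ in total. The remaining terms have equal means under $\nu^0$ and $\nu^1$. The total variation distance is therefore at most $2^{-d}$.

*All outcomes.* In at most $m'$ visits, some outcome occurs more than $m''$ times with probability at most $Le^{-m''/6}\le1/(2Q)$. Condition on a sequence of outcomes for which this does not happen. Change the type below one outcome at a time, treating the others as the strategy's own randomness. The total distance is at most $L2^{-d}+1/(2Q)\le1/Q$.

*Condition (H2).* Now let $P^0,P^1$ refer to the new priors. For any strategy, let $\mathcal E$ be its set of terminal histories longer than $m'$. Truncating the strategy at $m'$ visits shows that
$$\sum_{\omega\notin\mathcal E}|P^1(\omega)-P^0(\omega)|\le2/Q,\qquad P^1(\mathcal E)\le P^0(\mathcal E)+1/Q.$$
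The sum in (H2) is hence at most
$$P^0(\mathcal E^c)+e^{-2|z|}(1+2|z|)P^0(\mathcal E)+3|z|/Q\le e^{3|z|/Q}.\qquad∎$$

**Proof of Proposition 4.** For $|w|=n$, put $v_w=\phi(w)/400$, and let $W=\sum_wv_w$. Concatenations of regular words are regular, so $\phi(ww')\ge\phi(w)\phi(w')$ and $W\ge\beta^{n-b}/400$. Also $v_w\le q^n/400$. Since $\beta>q$, every $v_w$ is at most $W/20$ when $n$ is large. Set
$$\gamma=\sqrt{W/(10T)},\qquad m_w=v_w/\gamma^2.$$
Then $\sum_wm_w=10T$ and $m_w\le T/2$.

Fix $w$ with $\phi(w)>0$, and a regular subsequence of weight $\phi(w)$ with $H\le n/2$ pairs. Start from Lem. 7 with gap $\gamma_0=5^H\gamma$. The assumption $T\ge(90q)^n$ gives $\gamma_0\le3^{-n}/20$. Applying Lem. 8 $H$ times yields a pair with gap $\gamma'\ge\gamma$ and total variation distance at most $1/Q$ within $m_w$ visits.

Condition each prior on the event $|V-a-i\gamma'|\le\gamma'/4$. By (H1), this keeps the distance below $1/10$. The threshold $a+\gamma'/4$ lies between the two leaf means. Shifting both means shifts all values equally, so the freedom in Lem. 7 lets us place this threshold at $1/2$. Now $V\le1/2$ under type $0$, and $V\ge1/2+\gamma/2$ under type $1$.

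Extend these trees to $w$-trees by making the reward ignore the letters outside the subsequence. The extra actions have no effect, and the extra observations are independent randomness. Values and the distance bound are unchanged. When $\phi(w)=0$, let all leaf means be $1/2$. By Lem. 1, every combination of these trees is induced by a compatible SCM.

Fix a learner, and let $N_w$ count its episodes with scope $w$. First draw all trees independently with type $0$. Some $w$ with $m_w>0$ has $\mathbb EN_w\le m_w/10$, and hence $P(N_w>m_w)\le1/10$. This event is decided after at most $m_w$ visits to that tree. If we change only that tree to type $1$, the event therefore has probability at most $1/5$.

After the change, each episode with another scope has regret at least $\gamma/2$. The regret averaged over the prior is at least
$$\frac45\cdot\frac T2\cdot\frac\gamma2\ge c_q\sqrt{\beta^nT}.\qquad∎$$

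**Proof of Proposition 5.** *Every alphabet.* Let $t$ be large, $b=7t$ and $Q=q^{t/2}$. A *template* is a word of length $b$ made of four runs $\mathsf o,\mathsf a,\mathsf o,\mathsf a$, whose $j$-th run ends in the window $((2j-1)t,2jt]$ for $j=1,2,3$. There are $t^3$ templates, and all their runs have length at least $t$.

Let $M_\tau(w)$ count the positions where $w$ agrees with the template $\tau$. Then
$$P_\tau(w)=q^{M_\tau(w)}/(q+1)^b$$
is the distribution under which letters agree with $\tau$ independently, each with probability $q/(q+1)$.

Under $P_\tau$, moving one boundary of $\tau$ in one direction lowers the agreement count by a simple random walk with upward probability $q/(q+1)$. Such a walk stays strictly positive at all positive times with probability $(q-1)/(q+1)\ge1/3$. The six walks use disjoint letters, and the effects of the three boundaries add. So $\tau$ is the unique template of greatest agreement with probability at least $3^{-6}$.

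With probability tending to $1$ as $t\to\infty$, each run of $\tau$ also contains at least $t/2$ agreeing letters. Those letters then form a regular subsequence, so
$$\phi(w)\ge\frac{c_0^2\,q^{M_\tau(w)}}{(7t\ln q)^2}.$$
The sets of words satisfying both conditions are disjoint for different templates. Therefore
$$\sum_{|w|=b}\phi(w)\ge(q+1)^b\cdot t^3\cdot\frac{3^{-6}}2\cdot\frac{c_0^2}{(7t\ln q)^2},$$
which exceeds $(q+1)^b$ for large $t$.

*Large alphabets.* Take $Q=q$ and $t=\lceil C_2\ln q/\ln\ln q\rceil$, with the absolute constant $C_2$ so large that
$$\sum_{k,\ell=1}^t\frac{c_0}{\ell\ln q}\ge\frac{c_0\,t\ln t}{\ln q}\ge e.$$
Let $H=\lceil\ln q\rceil$ and $b=2tH+2$. Concatenate any $H$ pairs $\mathsf o^\ell\mathsf a^k$ with $1\le k,\ell\le t$, and append one pair $\mathsf o\,\mathsf a^{k'}$ to reach length $b$. These words are distinct, and they are regular for large $q$. Hence
$$\sum_{|w|=b}\phi(w)\ge q^be^H\frac{c_0}{\ln q}\ge q^be^{H/2}\ge\big(qe^{1/(8t)}\big)^b.$$
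This gives $\ln(\beta/q)\ge c\ln\ln q/\ln q$. ∎
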